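# Wilks' phenomenon along the forward selection path in ultra-high dimensional quantile regression with normal covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forward selection for quantile regression has been analysed through bounds that are uniform over subsets of covariates. That analysis restricts the model size to $o(\sqrt{n/\log p})$ and puts the model size into the stopping threshold. We remove both restrictions for locally dependent normal covariates, a coefficient vector of bounded norm, and i.i.d. errors that have a normal component but need have no moments. For any $\nu>0$, and for up to $n^{1-\nu}/\log p$ steps before stopping, the reduction in check loss offered by every candidate is asymptotically its normalized squared rank score. Hence a one-step stopping rule with threshold of order $\log p$ selects $O(m)$ covariates, where $m$ is the number of relevant ones, and retains every coefficient above order $\sqrt{\log p/n}$. For independent covariates we find the sharp constants for exact selection. An example shows that the screening result fails for general bounded designs with identity covariance.

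**Keywords** Forward procedure · Check function · Regression rank scores · Wilks' phenomenon · Stopping rule

## 1 Introduction

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$ from the $\tau$th quantile regression model
$$
Y=X^T\beta^*+\epsilon,\qquad X=(1,X_2,\dots,X_p)^T,\qquad \mathrm P(\epsilon\le0\mid X)=\tau, \tag{1}
$$
with $p\ge n$. Put $\psi_\tau(t)=\tau-I(t\le0)$, $\rho_\tau(t)=t\psi_\tau(t)$, $\mathcal M=\{j\ge2:\beta_j^*\ne0\}$ and $m=|\mathcal M|$. Forward selection adds the covariate that most reduces the minimized check loss, and it stops when the reduction is small. To choose a stopping rule, one must know how large these reductions are.

For a fixed model of fixed dimension the answer is classical. The reduction is asymptotically a multiple of a squared score statistic (Koenker and Bassett, 1982), which is an instance of Wilks' phenomenon. In forward selection, however, the current model $S$ is large and depends on the data.

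Honda and Lin (2023) pointed out this difficulty and dealt with it by bounds that are uniform in $S$. They require $K_n^2(\log n)^7\log p=o(n)$, where $K_n$ bounds the number of steps. Their threshold for the summed loss is $\xi_n|S|\log p$ with $\xi_n\to\infty$. They attribute the factor $|S|$ to uniformity and report that their rule tends to stop early.

There is a real obstacle behind the quadratic condition. The loss is piecewise linear, and a fit on $k$ covariates interpolates $k$ observations. Uniform bounds show that the loss is nearly quadratic only for coefficient changes larger than $k\log p/n$. A forward step is decided by changes of order $\sqrt{\log p/n}$. Once $k^2\log p\gg n$, these bounds do not describe the scale on which the procedure acts.

We show that the quadratic approximation nevertheless holds on the models that the procedure visits. We assume locally dependent normal covariates, bounded $|\beta^*|$, and errors that are independent of $X$ and have a normal component. We allow $K_n\log p\le n^{1-\nu}$ for any fixed $\nu>0$.

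- Theorem 1 gives the Wilks expansion for all candidates and all steps up to stopping. It needs no sparsity of $\beta^*$.
- Theorem 2 shows that, if $m=o(K_n)$, the factor $|S|$ can be dropped and sure screening holds at signal strength $\sqrt{\log p/n}$.
- Theorem 3 gives the exact threshold and signal boundary for independent covariates.

These assumptions and those of Honda and Lin (2023) are not nested, since they allow bounded non-normal covariates and heteroscedastic errors. Proposition 1 shows that their conditions on the design would not suffice for Theorem 2.

The proof uses the selected covariates as a source of randomness. The last $T$ of them played no part in the earlier choices. Up to a union bound of logarithmic size about $T\log p$, they therefore add independent noise to the earlier residuals. We prove that such noise carries a quadratic approximation from one scale to a much finer one. Repeating this with shorter and shorter stretches of the path reaches the scale of a single step.

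For least squares, forward procedures were studied by Wang (2009), Ing and Lai (2011), Zhang (2011) and Kozbur (2017). For quantile regression see Kong et al. (2019) and Tang et al. (2022), and see Aravkin et al. (2014) for a smoothed loss. Belloni and Chernozhukov (2011) and Shen et al. (2023) obtain the Euclidean rate $\sqrt{m\log p/n}$ by penalization and by hard thresholding. That rate alone guarantees selection only of coefficients of the same order. He and Shao (2000) treat nonsmooth losses on a fixed model of dimension up to about $n^{1/3}$. El Karoui et al. (2013) and Sur et al. (2019) allow much larger fixed models with normal covariates. We know of no earlier Wilks expansion for the check loss on a selected model of size beyond $\sqrt n$.

One ingredient is borrowed. Comparing a procedure with a run from which some columns are removed is the device of Tropp and Gilbert (2007) and Fletcher and Rangan (2012). Liu et al. (2022) use it for the Lasso.

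Section 2 states the procedures, assumptions and results. Section 3 gives examples, Section 4 contains the proofs, and Section 5 concludes.

## 2 Forward selection procedures

### 2.1 Notation

We write $|\cdot|$ for Euclidean norms and cardinalities, and $\|\cdot\|_q$ for the $L_q$ norm of a random variable. Bold letters denote vectors in $\mathbb R^n$, such as $\boldsymbol Y$ and the column $\boldsymbol X_j$. All index sets $S$ contain 1, and $\mathbb X_S$ is the corresponding design matrix.

By linear programming duality,
$$
F_S(\boldsymbol y):=\min_b\sum_{i=1}^n\rho_\tau\{y_i-(\mathbb X_Sb)_i\}
=\max\{\boldsymbol a^T\boldsymbol y:\boldsymbol a\in[\tau-1,\tau]^n,\ \mathbb X_S^T\boldsymbol a=0\}. \tag{2}
$$
Let $\boldsymbol a_S(\boldsymbol y)$ be a maximizer, chosen as a measurable function of $(\mathbb X_S,\boldsymbol y)$. It is the vector of centred regression rank scores (Gutenbrunner and Jurečková, 1992). It is a subgradient of the convex function $F_S$, and its $i$th entry is $\psi_\tau(r_i)$ whenever the fitted residual $r_i$ is nonzero.

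For $j\notin S$, define the gain and the score by
$$
D_{jS}=F_S(\boldsymbol Y)-F_{S\cup\{j\}}(\boldsymbol Y),\qquad R_{jS}=\boldsymbol X_j^T\boldsymbol a_S(\boldsymbol Y).
$$
Put
$$
\sigma_{jS}^2=\mathrm{Var}(X_j|X_S),\quad \gamma_{jS}=\mathrm{Cov}(X_j,X^T\beta^*|X_S),\quad v_S=\mathrm{Var}(X^T\beta^*|X_S).
$$
Throughout, $g$ is a standard normal variable independent of everything else. Let $f_S$ be the density of $\epsilon+\sqrt{v_S}\,g$ at its $\tau$th quantile, and set
$$
W_{jS}=\frac{R_{jS}^2}{2nf_S\sigma_{jS}^2}.
$$

### 2.2 Forward selection procedures

A *forward rule* starts from $S_0=\{1\}$ and sets $S_{k+1}=S_k\cup\{j_{k+1}\}$. The index $j_{k+1}$ maximizes over $j\notin S_k$ a criterion that depends only on $(\boldsymbol Y,\mathbb X_{S_k},\boldsymbol X_j)$. Ties go to the smallest index. Two rules are of main interest.

- **Full regression (FR)** maximizes $D_{jS_k}$. This is the first procedure of Honda and Lin (2023).
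- **Rank score selection (RS)** maximizes $|R_{jS_k}|$. It needs one quantile regression per step.

Given a threshold $\lambda$, let $\widehat k$ be the first $k$ for which
$$
D_{j_{k+1}S_k}\le\lambda\quad\text{or}\quad k=K_n. \tag{3}
$$
The selected set is $\widehat{\mathcal M}=S_{\widehat k}\setminus\{1\}$.

### 2.3 Assumptions

The constants $C_X$, $C_\beta$, $\alpha$, $\nu$ and $\sigma_0$ below are positive and do not depend on $n$.

**Assumption X** $(X_2,\dots,X_p)\sim N(0,\Sigma)$, and $\Omega=\Sigma^{-1}$.

1. The eigenvalues of $\Sigma$ lie in $[1/C_X,C_X]$, and the absolute row sums of $\Omega$ are at most $C_X$.
2. For every $S$ and $j\notin S$, the $r$th largest of the numbers $|\mathrm{Cov}(X_j,X_l|X_S)|$, $l\notin S$, is at most $C_X\exp(-r^\alpha)$.

**Assumption E** $\epsilon=\epsilon'+\sigma_0\zeta$, where $X$, $\epsilon'$ and $\zeta$ are independent, $\zeta\sim N(0,1)$, and the law of $\epsilon'$ is fixed.

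**Assumption B** $|\beta^*|\le C_\beta$, $K_n\ge1$ and $K_n\log p\le n^{1-\nu}$.

The constant $\sigma_0$ may be arbitrarily small, and $\epsilon'$ may be skewed, discrete or Cauchy. The density $f$ of $\epsilon$ is smooth and positive. We write $c$ and $C$ for positive constants that do not depend on $n$ and may change from line to line.

### 2.4 Theoretical results

**Theorem 1** *Suppose that Assumptions X, E and B hold and that $\lambda\ge c_0\log p$ for a fixed $c_0>0$. Take any forward rule. With probability tending to 1, for all $k\le\widehat k$ and all $j\notin S=S_k$,*
$$
|D_{jS}-W_{jS}|\le n^{-c}(W_{jS}+\log p)+Cn^{-1/2}W_{jS}^{3/2}, \tag{4}
$$
$$
cW_{jS}-n^{-c}\log p\le D_{jS}\le CW_{jS}+n^{-c}\log p, \tag{5}
$$
$$
|R_{jS}-nf_S\gamma_{jS}|\le n^{1-c}|\gamma_{jS}|+C\sqrt{n\log p}. \tag{6}
$$

The last term in (4) is $o(W_{jS})$ whenever $W_{jS}=o(n)$, and (5) covers the remaining case. None of the bounds involves $k$.

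**Theorem 2** *Suppose that Assumptions X, E and B hold and that $m=o(K_n)$. Run FR or RS with $\lambda=\xi\log p$, where $\xi$ exceeds a sufficiently large constant and may depend on $n$. With probability tending to 1:*

*(i) $\widehat k\le Cm$;*

*(ii) $\widehat{\mathcal M}$ contains every $j\ge2$ with $|\beta_j^*|\ge C\sqrt{\xi\log p/n}$;*

*(iii) if $k\le\widehat k$ and $\mathcal M\subset S_k$, then $\widehat k=k$.*

For the sharp result, put
$$
\lambda_n^*=\frac{\tau(1-\tau)}{f(0)}\log p,\qquad
b_n^*=\frac{\sqrt{\tau(1-\tau)}}{f(0)}\cdot\frac{\sqrt{2\log p}+\sqrt{2\log m}}{\sqrt n}.
$$

**Theorem 3** *Suppose that Assumptions X, E and B hold with $\Sigma=I$ and $1\le m<K_n$. Run FR or RS with $\lambda\ge c_0\log p$, and fix $\theta\in(0,1)$.*

*(i) If $\lambda=(1+\theta)\lambda_n^*$ and $\min_{j\in\mathcal M}|\beta_j^*|\ge(1+\theta)b_n^*$, then $\mathrm P(\widehat{\mathcal M}=\mathcal M)\to1$.*

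*(ii) If $|\beta_j^*|=(1-\theta)b_n^*$ for all $j\in\mathcal M$, then $\mathrm P(\widehat{\mathcal M}=\mathcal M)\to0$.*

*(iii) If $\lambda\le(1-\theta)\lambda_n^*$, then $\mathrm P(\widehat{\mathcal M}=\mathcal M)\to0$.*

The value $b_n^*$ is the exact recovery boundary of the normal means model (see Butucea et al., 2018), evaluated at the variance $\tau(1-\tau)/\{nf(0)^2\}$ of a single quantile regression coefficient. To first order, fitting and selecting the other coefficients therefore costs nothing.

## 3 Examples

**Example 1 (designs)** Suppose that $\Omega$ is banded, with bounded bandwidth and eigenvalues bounded away from 0 and $\infty$. The conditional covariance given $X_S$ is $(\Omega_{S^cS^c})^{-1}$. A Neumann series shows that its entries decay geometrically in $|j-l|$, uniformly in $S$. So Assumption X holds. This covers $\Sigma_{jl}=0.5^{|j-l|}$ and block diagonal designs with well-conditioned blocks of bounded size.

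**Example 2 (early termination)** Let every nonzero slope have absolute value $A\sqrt{\log p/n}$, where $A$ is a large constant, and let $m\to\infty$ with $m=o(K_n)$. By Theorem 2, rule (3) with a suitable constant $\xi$ retains all of $\mathcal M$. By (5) and (6), every gain on the path is $O(\log p)$. A threshold $\xi|S|\log p$ therefore stops after a bounded number of steps.

**Example 3 (a non-normal design)** Let $m$ be even, and let $\mathcal M$ be a uniformly random $m$-subset of $\{2,\dots,p\}$. Put $q=3/(m+2)$. Let $N=0$ with probability $1-q$, and otherwise let $N$ be uniform on $\{-m,-m+2,\dots,m\}$.

Given $N$, draw $X_{\mathcal M}$ uniformly from the sign vectors with sum $N$. The other covariates are independent random signs. Since $\mathrm EN=0$ and $\mathrm EN^2=m$, we have $\mathrm E(XX^T)=I$.

Let $Y=bN+\epsilon$, where $\epsilon$ satisfies Assumption E with a shifted Cauchy $\epsilon'$. Take $b=\min(c_1m\log p/n,\ m^{-1/2})$.

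**Proposition 1** *In Example 3, suppose that $p\ge n^4$, $m\log p=o(n)$ and $m^2\log p/n\to\infty$, and let $c_1>0$ be a sufficiently small constant. Then $|\beta^*|\le1$ and $b/\sqrt{\log p/n}\to\infty$. Nevertheless, for every forward rule, $\mathrm P(S_n\cap\mathcal M\ne\emptyset)\to0$.*

So beyond $m^2\log p\asymp n$, boundedness and eigenvalue conditions cannot replace Assumption X in Theorem 2.

## 4 Proofs

### 4.1 Technical lemmas

Put $L=\log p$ and $\eta=n^{-\nu/16}$, so that $K_nL\le n\eta^{16}$. We write $\delta_n$ for a deterministic sequence of order $O(n^{-c})$, which changes only a bounded number of times. Choose $d=O\{(\log n)^{1/\alpha}\}$ such that the terms beyond the $d$ largest in Assumption X(2) sum to at most $n^{-3}$.

We use the Maurey–Pisier inequality (Pisier, 1986). For a Lipschitz function $H$, a standard normal vector $\boldsymbol G$ and $x\ge2$,
$$
\|H(\boldsymbol G)-\mathrm EH(\boldsymbol G)\|_x\le C\sqrt x\,\big\||\nabla H(\boldsymbol G)|\big\|_x. \tag{7}
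$$
By Markov's inequality, the deviation exceeds $e$ times the right side with probability at most $e^{-x}$.

**Curvature.** Define
$$
B_S(\boldsymbol y;\boldsymbol z)=F_S(\boldsymbol y+\boldsymbol z)-F_S(\boldsymbol y)-\boldsymbol a_S(\boldsymbol y)^T\boldsymbol z\ge0,
$$
$$
\Phi_S(\boldsymbol y;v)=\mathrm E_gF_S(\boldsymbol y+\sqrt v\,\boldsymbol g)-F_S(\boldsymbol y)=\mathrm E_gB_S(\boldsymbol y;\sqrt v\,\boldsymbol g).
$$
The map $s\mapsto\Phi_S(\boldsymbol y;s^2)$ is convex and even, so $\Phi_S$ is nondecreasing in $v$.

We call $(S,\boldsymbol y)$ *regular at $v$ with slope $\kappa$* if
$$
|\Phi_S(\boldsymbol y;v')-n\kappa v'/2|\le\delta_nnv\qquad\text{for all }v'\in[0,4v].
$$
All slopes below are bounded, and slopes that differ by $\delta_n$ are interchangeable. We call $(S,\boldsymbol y)$ *tame* if its fitted residuals satisfy $\#\{i:|r_i|\le t\}\le Cnt$ for all $t\ge\eta^{12}$.

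**Innovations.** For $l\ge2$ put $Z_l=\sum_{j\ge2}\Omega_{lj}X_j-\beta_l^*\zeta/\sigma_0$. The covariance matrix $\widetilde\Omega$ of these variables has eigenvalues in $[c,C]$. Also
$$
\mathrm{Cov}(Z_l,X_j)=I(l=j),\qquad \mathrm{Cov}(Z_l,X^T\beta^*+\sigma_0\zeta)=0.
$$
Hence, for $A\subset\{2,\dots,p\}$, the vectors $(\boldsymbol Z_l)_{l\in A}$ are independent of
$$
\mathcal F_A=\sigma(\boldsymbol Y,\boldsymbol\epsilon',\boldsymbol X_j:j\notin A).
$$
Row by row, $X_A-\mathrm E(X_A|\mathcal F_A)=(\widetilde\Omega_{AA})^{-1}Z_A$. Since the conditional covariance given $X_S$ is $(\Omega_{S^cS^c})^{-1}$, we also have
$$
X_j-\mathrm E(X_j|X_S)=\sum_{l\notin S}\mathrm{Cov}(X_j,X_l|X_S)Z_l+\gamma_{jS}\zeta/\sigma_0. \tag{8}
$$

**Deleting columns.** Let $S_k^{-A}$ be the path obtained when the columns in $A$ are unavailable. Removing a candidate that is not chosen does not change a choice. Therefore
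$$
S_k^{-A}\text{ is }\mathcal F_A\text{-measurable, and }S_k^{-A}=S_k\text{ whenever }S_k\cap A=\emptyset. \tag{9}
$$

**Admissible pairs.** Let $\zeta_0$ be a further independent standard normal variable. For $I\subset\{2,\dots,p\}$ with $|I|\le K_n(d+2)$, let $V_I$ be the span of $1,\zeta,\zeta_0,X^T\beta^*$ and $X_l,Z_l$ for $l\in I$.

A pair $(S,y)$ is *admissible* if $S\subset I\cup\{1\}$ and $y=\epsilon'+h$, where $h\in V_I$, $\|h\|_2\le C$ and $\mathrm{Var}(h|X_S)\ge\sigma_0^2/2$. Let $e$ be $y-\mathrm E(h|X_S)$ minus its $\tau$th quantile. It is independent of $X_S$. Its density at 0, denoted by $f_{S,y}$, is a smooth positive function of $\mathrm{Var}(h|X_S)$. Note that $f_{S,Y}=f_S$.

All four lemmas are stated under the assumptions of Theorem 1. The first collects what uniform bounds provide.

**Lemma 1** *With probability tending to 1, the following hold for all $I$, all admissible $(S,y)$, all $z\in V_I$ and all choices of solutions in (2).*

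*(i) $|\boldsymbol z|\le C\sqrt n\|z\|_2$.*

*(ii) The pair is tame. Its fitted residual $r\in\epsilon'+V_I$ satisfies $\|r-e\|_2\le C\eta^6$, and $|\boldsymbol a_S(\boldsymbol y)-\psi_\tau(\boldsymbol e)|^2\le Cn\eta^6$.*

*(iii) If $\|z\|_2\le s$ and $\eta^{12}\le s\le1/2$, then $B_S(\boldsymbol y;\boldsymbol z)\le Cns^2$ and $|\boldsymbol a_S(\boldsymbol y+\boldsymbol z)-\boldsymbol a_S(\boldsymbol y)|^2\le Cns$.*

*(iv) If $\mathrm E(zX_S)=0$ and $s=\|z\|_2\le1/2$, then*
$$
|B_S(\boldsymbol y;\boldsymbol z)-nf_{S,y}s^2/2|\le Cn\{s|\mathrm{Cov}(h,z)|+s^3+s^{3/2}\eta^6+\eta^{24}\}.
$$

*(v) The pair is regular with slope $f_{S,y}$ at every $v\in[\eta^{20},\eta^{16}]$.*

The second lemma shows that independent noise passes regularity to finer scales.

**Lemma 2** *Fix $\mathbb X_S$ and $\boldsymbol y$ such that $(S,\boldsymbol y)$ is tame. Let $\boldsymbol G$ be standard normal.*

*(i) If $w\le5\eta^{16}$ and $2\le x\le n\eta^8$, then*
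$$
\big\||\boldsymbol a_S(\boldsymbol y+\sqrt w\,\boldsymbol G)-\boldsymbol a_S(\boldsymbol y)|\big\|_x\le C\sqrt n\,\eta^4.
$$

*(ii) Let $L/n\le v\le w/8$, $w\le\eta^{16}$ and $x=nv/\eta^3$. If $(S,\boldsymbol y)$ is regular at $w$, then $(S,\boldsymbol y+\sqrt w\,\boldsymbol G)$ is regular at $v$ with the same slope, except with probability $Cne^{-x}$.*

For $J\subset S^c$ with $|J|\le K_n$, let $A=A(S,J)$ consist of $J$ and, for each $j\in J$, the indices of the $d$ largest conditional covariances in (8) in absolute value. For $u\in\mathbb R^J$ write
$$
X(u):=\sum_{j\in J}u_j\{X_j-\mathrm E(X_j|X_S)\}=M(u)+\sqrt{w(u)}\,G(u). \tag{10}
$$
Here $M(u)=\mathrm E\{X(u)|\mathcal F_A\}$, and $\boldsymbol G(u)$ is standard normal and independent of $\mathcal F_A$. With $\gamma_J=(\gamma_{jS})_{j\in J}$, the properties of the innovations give
$$
c|u|^2\le w(u)\le C|u|^2,\qquad \|M(u)\|_2\le C(|\gamma_J|+n^{-2})|u|. \tag{11}
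$$

**Lemma 3** *With probability tending to 1, the following hold for all $k\le K_n$ and $S=S_k$.*

*(i) Inequality (6) holds for all $j\notin S$.*

*(ii) For all $J$ as above and all $u$ with $\|X(u)\|_2\le\eta^8$,*
$$
|B_S(\boldsymbol Y;-\boldsymbol X(u))-\Phi_S(\boldsymbol Y;w(u))|\le C\eta^4|u|\{\sqrt{n|J|dL}+n|\gamma_J|\}+C/n.
$$

**Lemma 4** *With probability tending to 1, $(S_k,\boldsymbol Y)$ is regular with slope $f_{S_k}$ at every $v\in[L/n,\eta^{16}]$, for all $k\le\widehat k$.*

### 4.2 Proofs of Theorems 1–3 and Proposition 1

**Proof of Theorem 1** Inequality (6) is Lemma 3(i). Fix $S=S_k$ and $J=\{j\}$, and drop the subscripts $jS$. Put $b=|R|/n+\sqrt{L/n}$. Then $nb^2\asymp W+L$, and $|\gamma|\le Cb$ by (6). Moreover,
$$
D=\max_{u\in\mathbb R}\{Ru-B_S(\boldsymbol Y;-\boldsymbol X(u))\}. \tag{12}
$$
The quadratic $Ru-nf_S\sigma^2u^2/2$ has maximum $W$, attained at a point with $|u|\le C_1b$.

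Suppose first that $b\le b_0$, a small constant. We claim that for $|u|\le2C_1b$,
$$
|B_S(\boldsymbol Y;-\boldsymbol X(u))-nf_S\sigma^2u^2/2|\le(\delta_n+Cb)nb^2. \tag{13}
$$
If $b\ge\eta^9$, this follows from Lemma 1(iv). If $b<\eta^9$, use Lemma 3(ii), whose error is at most $C\eta^4\sqrt d\,nb^2+C/n$. Then apply Lemma 4 at $v=Cb^2$, noting that $w(u)=\sigma^2u^2-O(b^4)$ by (11). This proves (13).

The function in (12) is concave. For small $b_0$, (13) therefore places its maximum in $|u|\le2C_1b$ and gives $|D-W|\le(\delta_n+Cb)nb^2$. Since $L/n\le\eta^{16}$, both (4) and (5) follow.

If $b>b_0$, then $W\asymp n$ by Lemma 1(i). Lemma 1(i),(ii) give $D\le Cn$. Taking $u=cR/n$ in (12) and using Lemma 1(iii) gives $D\ge cn$. So (4) and (5) hold in this case too. □

**Proof of Theorem 2** Put $\Gamma_k=\max_{j\notin S_k}|\gamma_{jS_k}|$ and $b_k=\max_{j\notin S_k}|\beta_j^*|$. Since $\beta^*_{S^c}=\Omega_{S^cS^c}(\gamma_{jS})_{j\notin S}$, we have $b_k\le C\Gamma_k$. For both FR and RS, (5) and (6) give
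$$
cn\Gamma_k^2-CL\le D_{j_{k+1}S_k}\le C(n\gamma_{j_{k+1}S_k}^2+L),\qquad k\le\widehat k. \tag{14}
$$
If $\mathcal M\subset S_k$, the right side is $CL\le\lambda$. This proves (iii).

For $k<\widehat k$ the middle term exceeds $\xi L$. If $\xi$ is large, (14) then gives $b_k>0$ and $|\gamma_{j_{k+1}S_k}|\ge c\Gamma_k$. Hence
$$
v_{S_k}-v_{S_{k+1}}=\gamma_{j_{k+1}S_k}^2/\sigma_{j_{k+1}S_k}^2\ge cb_k^2.
$$
When $b_k\le2^{-l}$, we have $v_{S_k}\le C\sum_{j\in\mathcal M}\beta_j^{*2}I(|\beta_j^*|\le2^{-l})$. So the number of $k<\widehat k$ with $b_k\in(2^{-l-1},2^{-l}]$ is at most
$$
C4^l\sum_{j\in\mathcal M}\beta_j^{*2}I(|\beta_j^*|\le2^{-l}).
$$
Summing over $l\in\mathbb Z$ proves (i).

In particular $\widehat k<K_n$, so the gain at $k=\widehat k$ is at most $\xi L$. The left inequality in (14) now proves (ii). □

**Proof of Theorem 3** Consider $S=S_k$ with $k\le\widehat k$ and $v_S\le\eta^8$. We first show that, uniformly in such $k$ and in $j\notin S$,
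$$
R_{jS}=nf(0)\beta_j^*+\boldsymbol X_j^T\psi_\tau(\boldsymbol\epsilon)+o_p(n|\beta_j^*|+\sqrt{nL}). \tag{15}
$$
The vector $\boldsymbol\psi_j=\psi_\tau(\boldsymbol\epsilon+\beta_j^*\boldsymbol X_j)$ is $\mathcal F_{\{j\}}$-measurable. Lemma 1(ii),(iii) with $y=\epsilon$, together with Bernstein's inequality, give $|\boldsymbol a_S(\boldsymbol Y)-\boldsymbol\psi_j|=o_p(\sqrt n)$.

Now $X_j=Z_j+\beta_j^*\zeta/\sigma_0$. Use (9) and a normal tail bound for the first term, and the Cauchy–Schwarz inequality for the second. This shows that $R_{jS}-\boldsymbol X_j^T\boldsymbol\psi_j$ has the order of the remainder in (15).

Finally, $X_j\{\psi_\tau(\epsilon+\beta_j^*X_j)-\psi_\tau(\epsilon)\}$ has mean $f(0)\beta_j^*\{1+o(1)\}$ and variance $o(1)$. Bernstein's inequality completes (15).

Put $s_n=\sqrt{2n\tau(1-\tau)}$. Given $\boldsymbol\epsilon$, the variables $\boldsymbol X_j^T\psi_\tau(\boldsymbol\epsilon)$ are i.i.d. centred normal with variance $\{1+o_p(1)\}s_n^2/2$. Suppose that $S\subset\mathcal M\cup\{1\}$. By (15), the largest absolute score of an irrelevant covariate is $\{1+o_p(1)\}s_n\sqrt L$. By (4), the largest irrelevant gain is $\{1+o_p(1)\}\lambda_n^*$. Taking $S=\mathcal M\cup\{1\}$ proves (iii).

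For (i), we have $\max_{j\in\mathcal M}|\boldsymbol X_j^T\psi_\tau(\boldsymbol\epsilon)|\le s_n\sqrt{\log m}+o_p(\sqrt{nL})$. So every remaining relevant covariate has absolute score at least $\{1+\theta-o_p(1)\}s_n\sqrt L$. By (4) and (5), its gain is at least $\{(1+\theta)^2-o_p(1)\}\lambda_n^*$. A relevant covariate is therefore chosen and accepted.

If instead $v_S>\eta^8$, some remaining coefficient has $n\beta_j^{*2}\ge n\eta^8/m\ge L/\eta^8$. The same conclusion then follows from (5) and (6). After $m$ steps all gains are below $\lambda$, which proves (i).

For (ii), we have $v_S\le CmL/n\le\eta^8$ for every $S$. With probability tending to 1, some $j\in\mathcal M$ has $\mathrm{sign}(\beta_j^*)\boldsymbol X_j^T\psi_\tau(\boldsymbol\epsilon)$ within $\sqrt nL^{1/4}$ of $-(1-\theta)s_n\sqrt{\log m}$. Its absolute score is $\{1-\theta+o_p(1)\}s_n\sqrt L$ at every step. By (4), neither rule selects it before an irrelevant covariate. □

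**Proof of Proposition 1** The claims about $|\beta^*|$ and $b$ are immediate. Put $H=bm$, so that $H\ge1$ for large $n$. Let $\bar f$ be the average of $f(\cdot-bl)$ over $l=-m,-m+2,\dots,m$.

Since $f(y)\asymp(1+y^2)^{-1}$ and $b\le1$, we have $\bar f\le C/H$ everywhere and $\bar f\le Cf$ on $|y|>2H$. For $j\in\mathcal M$, the function $\mu(y)=\mathrm E(X_j|Y=y)$ satisfies $|\mu|\le q\bar f/\{(1-q)f+q\bar f\}$. Therefore
$$
\chi:=\mathrm E\mu(Y)^2\le2q^2\int\bar f^2/f\le Cq^2H\le Cb/m.
$$
For small $c_1$ this gives $(1+\chi)^n\le p^{1/8}$.

If $j$ is the first relevant covariate selected, it is also selected in the run without $\mathcal M\setminus\{j\}$. Let $Q$ be the law under which all covariates are independent signs, independent of $Y$. The data used by that run have density $\prod_i\{1+X_{ij}\mu(Y_i)\}$ with respect to $Q$, and this density has second moment $(1+\chi)^n$.

Generate $\mathcal M$ as an ordered random sample, and condition on all its entries other than $j$. Under $Q$, the index $j$ is then uniform on $p-m$ values and independent of the run. So it is selected within $n$ steps with probability at most $n/(p-m)$. The Cauchy–Schwarz inequality and a union bound give
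$$
\mathrm P(S_n\cap\mathcal M\ne\emptyset)\le m\{p^{1/8}n/(p-m)\}^{1/2}\le Cp^{-1/16}.\qquad\square
$$

### 4.3 Proofs of the lemmas

**Proof of Lemma 1** There are at most $e^{CK_ndL}$ spaces $V_I$. A bounded ball in one of them has an $n^{-6}$-net of size at most $e^{CK_ndL}$. Since $K_ndL=o(n\eta^{12})$, bounds with failure probability $2e^{-n\eta^{12}}$ hold simultaneously on all these nets. Part (i) is the usual bound for the norm of a normal matrix. It also lets us pass from the nets to all points.

*An expansion without refitting.* Let $r=\epsilon'+h$ with $\|h\|_2\le C$ and $\mathrm{Var}(h)\ge\sigma_0^2/2$. Let $s=\|z\|_2\in[\eta^{12},1]$. We claim that, for all subgradients $a_i$ of $\rho_\tau$ at $r_i$,
$$
\sum_i\{\rho_\tau(r_i+z_i)-\rho_\tau(r_i)-a_iz_i\}
=n\big[f_r(0)s^2/2+O\{s|\mathrm{Cov}(h,z)|+s^3+s^{3/2}\eta^6\}\big], \tag{16}
$$
where $f_r$ is the density of $r$.

Put $\phi(t)=\rho_\tau(r+tz)-\rho_\tau(r)$. By convexity, each summand lies between $\phi(1)-n\phi(1/n)$ and $\phi(1)+n\phi(-1/n)$. Both bounds are $O(n)$-Lipschitz in $(r,z)$ and lie in $[0,|z|I(|r|\le|z|)]$.

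Given $\epsilon'$, the pair $(r,z)$ is normal and $\mathrm{Var}(r|\epsilon')\ge c$. Hence the $l$th moments of the two bounds are at most $l!\,C^ls^{l+1}$. Bernstein's inequality bounds the deviations of their sums by $Cn(s^{3/2}\eta^6+s\eta^{12})\le Cns^{3/2}\eta^6$.

For their means, put $\Lambda(\mu,\omega)=\mathrm E\{\rho_\tau(\epsilon'+\mu+\sqrt\omega g)-\rho_\tau(\epsilon')\}$. This function is smooth for $\omega>0$. Also $2\Lambda_\omega=\Lambda_{\mu\mu}$, which is the density of $\epsilon'+\mu+\sqrt\omega g$ at 0. Expanding in the mean and variance of $h+tz$ gives
$$
(\mathrm E\phi)''(0)=f_r(0)s^2+O(s|\mathrm{Cov}(h,z)|).
$$
For $s$ below a small constant, the third derivative is $O(s^3)$ on $[-1,1]$. For larger $s$, (16) is trivial. This proves (16).

*Part (ii).* For $z$ in the span of $X_S$ with $s=\|z\|_2\le1$, the sum $\sum_i\{\rho_\tau(e_i+z_i)-\rho_\tau(e_i)\}$ has mean at least $cns^2$. Its summands are sub-Gaussian, so its deviation is uniformly at most $Cns\eta^6+1/n$. By convexity,
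$$
\|r-e\|_2\le C\eta^6,\qquad \sum_i\rho_\tau(e_i)-F_S(\boldsymbol y)\le Cn\eta^{12}.
$$
Adding (16) for the constants $z=2t$ and $z=-2t$ gives $\sum_i(2t-|r_i|)_+\le Cnt^2$. This proves tameness, and the same count holds for $\boldsymbol e$.

With $\boldsymbol a=\boldsymbol a_S(\boldsymbol y)$, we have $\sum_i|e_i||\psi_\tau(e_i)-a_i|=\sum_i\rho_\tau(e_i)-F_S(\boldsymbol y)$. Splitting at $|e_i|=\eta^6$ gives the last assertion of (ii).

*Part (iii).* Keeping the fit fixed bounds $B_S$ by the left side of (16). For $\|z\|_2<\eta^{12}$ we also use that this side is nondecreasing along rays.

Put $\boldsymbol a'=\boldsymbol a_S(\boldsymbol y+\boldsymbol z)$. By (2),
$$
\sum_i|r_i||a_i-a_i'|=(\boldsymbol a-\boldsymbol a')^T\boldsymbol y\le(\boldsymbol a'-\boldsymbol a)^T\boldsymbol z\le B_S(\boldsymbol y;2\boldsymbol z).
$$
Since $|a_i-a_i'|\le1$, it follows for every $t>0$ that
$$
|\boldsymbol a'-\boldsymbol a|^2\le\#\{i:|r_i|\le t\}+B_S(\boldsymbol y;2\boldsymbol z)/t. \tag{17}
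$$
Take $t=s$.

*Part (iv).* The case $s<\eta^{12}$ follows from (iii). Otherwise, note that $f_r(0)=f_{S,y}+O(\eta^6)$, so (16) gives the upper bound.

For the lower bound, $B_S(\boldsymbol y;\boldsymbol z)$ is the minimum of the left side of (16) over $z'\in z+\mathrm{span}(X_S)$. Orthogonality gives $\|z'\|_2\ge s$, so replacing $z'$ by $sz'/\|z'\|_2$ does not increase that side. The covariance of this variable with $r-\epsilon'$ is at most $|\mathrm{Cov}(h,z)|+Cs\eta^6$ in absolute value. Apply (16) again.

*Part (v).* Repeat the argument with $g$ added to $V_I$, and apply (iv) to $z=\sqrt{v'}g$. The exceptional event has probability at most $e^{-n\eta^{12}/2}$. By Markov's inequality, with probability tending to 1 its conditional probability given all variables except $\boldsymbol g$ is at most $e^{-n\eta^{12}/4}$.

Since $B_S(\boldsymbol y;\sqrt{v'}\boldsymbol g)\le\sqrt{nv'}|\boldsymbol g|$, we may integrate over $\boldsymbol g$. For $v'\le4v$, the resulting error is at most $C\eta nv$. □

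**Proof of Lemma 2** (i) Put $\boldsymbol z=\sqrt w\,\boldsymbol G$. Then $B_S(\boldsymbol y;2\boldsymbol z)\le\sum_i2|z_i|I(|r_i|\le2|z_i|)$. By independence and tameness,
$$
\mathrm E\exp\{B_S(\boldsymbol y;2\boldsymbol z)/\eta^8\}\le\prod_i(1+Ce^{-|r_i|/\eta^8})\le e^{Cn\eta^8}.
$$
So $B_S(\boldsymbol y;2\boldsymbol z)/\eta^8$ has $L_x$ norm at most $C(n\eta^8+x)$. Apply (17) with $t=\eta^8$.

(ii) Choose $w=w_0>w_1>\dots>w_l=v$ with consecutive ratios in $[\eta,1/8]$. The number $l$ is bounded because $w/v\le n$. Add the noise in independent stages:
$$
\boldsymbol y_0=\boldsymbol y,\qquad \boldsymbol y_i=\boldsymbol y_{i-1}+\sqrt{\omega_i}\,\boldsymbol G_i.
$$
Here $\omega_i=w_{i-1}-w_i$ for $i<l$ and $\omega_l=w_{l-1}$, so the total variance is $w$.

Suppose that $\boldsymbol y_{i-1}$ is regular at $w_{i-1}$ with slope $\kappa$, and put $U(\omega)=\Phi_S(\boldsymbol y_{i-1};\omega)$. Compare the one-sided derivatives of the convex function $s\mapsto U(s^2)$ with its difference quotients of step $\sqrt{\delta_nw_{i-1}}$. This gives
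$$
|U'(\omega)-n\kappa/2|\le Cn\sqrt{\delta_n}\qquad\text{on }[w_{i-1}/2,\,2w_{i-1}].
$$
Consequently, for $v'\le4w_i$,
$$
\mathrm E\{\Phi_S(\boldsymbol y_i;v')\mid\boldsymbol y_{i-1}\}=U(\omega_i+v')-U(\omega_i)=n\kappa v'/2+O(\sqrt{\delta_n}\,nw_i).
$$

The gradient of $\Phi_S(\boldsymbol y_i;v')$ in $\boldsymbol G_i$ is $\sqrt{\omega_i}\{\mathrm E_g\boldsymbol a_S(\boldsymbol y_i+\sqrt{v'}\boldsymbol g)-\boldsymbol a_S(\boldsymbol y_i)\}$. Both arguments are normal perturbations of $\boldsymbol y$ covered by (i). Apply (7) conditionally and then integrate. Except with probability $e^{-x}$, the deviation from the conditional mean is at most
$$
C\eta^4\sqrt{w_{i-1}nx}\le C\eta^2nw_i.
$$
Use $n$ equally spaced values of $v'$ and monotonicity. It follows that $\boldsymbol y_i$ is regular at $w_i$, with $\delta_n$ replaced by $C(\sqrt{\delta_n}+\eta^2)$. After $l$ stages the claim follows. □

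**Proof of Lemma 3** (i) By (9) with $A=\{l\}$, a normal tail bound and a union bound over $(l,k)$,
$$
|\boldsymbol Z_l^T\boldsymbol a_{S_k}(\boldsymbol Y)|\le C\sqrt{nL}\qquad\text{for all }l\notin S_k.
$$
The coefficients of the $Z_l$ in (8) are absolutely summable. So these terms contribute $O(\sqrt{nL})$ to $R_{jS}$.

Normal integration by parts gives $\mathrm E\{\zeta\psi_\tau(e)\}=\sigma_0f_S$. A union bound over $S$ and Lemma 1(i),(ii) then give $\boldsymbol\zeta^T\boldsymbol a_S(\boldsymbol Y)=n\sigma_0f_S+O(n\eta^3)$. Substitute this in (8).

(ii) By Lemma 1(i),(iii) and convexity, removing $M(u)$ from (10) changes $B_S$ by at most $Cn\eta^4\|M(u)\|_2$. This is bounded by (11).

Now fix $k$, $J$, a set $A\supset J$ with $|A|\le|J|(d+1)$, and $u$ in an $n^{-6}$-net. Take $S=S_k^{-A}$ and condition on $\mathcal F_A$. If $(S,\boldsymbol Y)$ is tame, (7) and Lemma 2(i) give
$$
|B_S(\boldsymbol Y;-\sqrt{w(u)}\boldsymbol G(u))-\Phi_S(\boldsymbol Y;w(u))|\le C\eta^4|u|\sqrt{nx},
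$$
except with probability $e^{-x}$. For each value of $|J|$ there are at most $e^{C|J|dL}$ choices. Take $x$ to be a large multiple of $|J|dL$, and use (9). □

**Proof of Lemma 4** Lemma 1(v) covers $v\ge\eta^{20}$. It suffices to consider dyadic $v$. Let $L/n\le v\le\eta^{20}$, and suppose that the claim holds at all scales in $[v/\eta,\eta^{16}]$ for all $k\le\widehat k$. We prove it at $v$. This lowers the scale by a factor $\eta$, so a bounded number of rounds completes the proof.

Put
$$
T=\lceil nv/(\eta^2L)\rceil,\qquad x=nv/\eta^3.
$$
Then $TL\asymp nv/\eta^2$ and $TdL=o(x)$. So Lemma 2(ii) permits a union bound over $e^{CTdL}$ events.

**Step 1 (short paths).** Let $k\le T$. Put $t=\eta^8/\sigma_0$, $G'=t\zeta+\sqrt{1-t^2}\,\zeta_0$ and $y_0=Y-\eta^8G'$. Then $G'$ is independent of $(X,y_0)$. By Lemma 1, $(S,\boldsymbol y_0)$ is tame and regular at $\eta^{16}$, with slope $f_S+O(\eta^8)$. Apply Lemma 2(ii) to every $S$ with $|S|\le T+1$.

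From now on let $T<k\le\widehat k$. Put $S=S_{k-T}$, $J=S_k\setminus S$ and $y(u)=Y-X(u)$. Then
$$
F_{S_k}(\boldsymbol Y+\boldsymbol z)=\min_uF_S(\boldsymbol y(u)+\boldsymbol z). \tag{18}
$$
Let $\widehat u$ be a minimizer for $\boldsymbol z=0$. By Lemma 1(ii), it is within $C\eta^6$ of its population value, which is bounded. Because the procedure has not stopped,
$$
\mathcal D:=F_S(\boldsymbol Y)-F_{S_k}(\boldsymbol Y)\ge c_0TL\ge c_0nv/\eta^2. \tag{19}
$$
Let $\mathcal U$ be the set of $u$ with $|u-\widehat u|\le\eta^8$ and $F_S(\boldsymbol y(u))\le F_{S_k}(\boldsymbol Y)+\mathcal D/2$.

**Step 2 (the recent coefficients are not small).** We show that
$$
|u|\ge c\sqrt v/\eta\quad\text{and}\quad|\gamma_J|\le C|u|\qquad\text{for all }u\in\mathcal U. \tag{20}
$$
Put $R=(R_{jS})_{j\in J}$. We first check that $|R|^2\le Cn\mathcal D$. If $|R|^2\le nTL$, this follows from (19).

Otherwise take $u=c_2R/n$ with a small constant $c_2$. Then $|\gamma_J|\le C|R|/n$ by (6). We claim that $B_S(\boldsymbol Y;-\boldsymbol X(u))\le Cn|u|^2$ for large $n$, with $C$ independent of $c_2$. For $|u|\ge\eta^9$ this is Lemma 1(iii). For $|u|<\eta^9$ we have $w(u)\in[v/\eta,\eta^{16}]$, so it follows from Lemma 3(ii) and the induction hypothesis. Hence $\mathcal D\ge R^Tu-Cn|u|^2\ge c|R|^2/n$.

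For $u\in\mathcal U$, convexity gives $R^Tu\ge\mathcal D/2$, so $|u|\ge c\sqrt{\mathcal D/n}$. Also $|\gamma_J|\le C(|R|/n+\sqrt{TL/n})\le C\sqrt{\mathcal D/n}$. Together with (19), this proves (20).

**Step 3 (regularity with these coefficients held fixed).** We show that $(S,\boldsymbol y(u))$ is regular at $v$ for every $u\in\mathcal U$.

As in Lemma 3, fix $k$, $J$, $A$ and a point $u$ of an $n^{-6}$-net of a bounded ball. There are at most $e^{CTdL}$ choices. Take $S=S_{k-T}^{-A}$, which is $\mathcal F_A$-measurable. We need only the choices with $A=A(S,J)$ that satisfy (20), up to constants. For them $w(u)\ge v/\eta$.

Suppose first that $w(u)\ge\eta^{16}$. Put $t=\eta^8/\sqrt{w(u)}$, $G'=tG(u)+\sqrt{1-t^2}\,\zeta_0$ and $y_0=y(u)+\eta^8G'$. Then $\boldsymbol G'$ is independent of $(\mathcal F_A,\boldsymbol y_0)$. By Lemma 1, $(S,\boldsymbol y_0)$ is tame and regular at $\eta^{16}$.

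Suppose next that $w(u)<\eta^{16}$. Put $y_0=Y-M(u)$, so that $y(u)=y_0-\sqrt{w(u)}\,G(u)$. The pair $(S,\boldsymbol y_0)$ is tame and $\mathcal F_A$-measurable. By (11) and (20), $\|M(u)\|_2\le Cw(u)$.

Let $v'\le4w(u)$. By Lemmas 1(iii) and 2(i), the subgradients of $F_S$ at $\boldsymbol y_0$, $\boldsymbol Y+\sqrt{v'}\boldsymbol g$ and $\boldsymbol y_0+\sqrt{v'}\boldsymbol g$ are within mean distance $C\sqrt n\eta^4$ of $\boldsymbol a_S(\boldsymbol Y)$. Convexity therefore gives
$$
|\Phi_S(\boldsymbol y_0;v')-\Phi_S(\boldsymbol Y;v')|\le Cn\eta^4\|M(u)\|_2\le C\eta^4nw(u).
$$
By the induction hypothesis, $(S,\boldsymbol y_0)$ is regular at $w(u)$.

In both cases, tameness and regularity of $(S,\boldsymbol y_0)$ are determined by variables independent of the noise still to be added. By Lemma 2(ii), the probability that they hold while $(S,\boldsymbol y(u))$ is not regular at $v$ is at most $Cne^{-x}$. The union bound, (9) and Lipschitz continuity in $u$ prove the assertion. For $u\in\mathcal U$, all the slopes involved equal $f_{S_k}+O(\eta^6)$.

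**Step 4 (refitting these coefficients).** Fix $v'\le4v$ and put $\boldsymbol z=\sqrt{v'}\boldsymbol g$. Taking $u=\widehat u$ in (18) gives
$$
\Phi_{S_k}(\boldsymbol Y;v')\le\Phi_S(\boldsymbol y(\widehat u);v')\le nf_{S_k}v'/2+\delta_nnv.
$$

For the lower bound, put $\widehat{\boldsymbol a}=\boldsymbol a_{S_k}(\boldsymbol Y)$, which also solves (2) for $(S,\boldsymbol y(\widehat u))$. Define
$$
H(u,\boldsymbol z)=F_S(\boldsymbol y(u)+\boldsymbol z)-\widehat{\boldsymbol a}^T(\boldsymbol Y+\boldsymbol z),
$$
$$
\Delta=\sup_{|u-\widehat u|\le\eta^8}|H(u,\boldsymbol z)-\mathrm E_gH(u,\boldsymbol z)|.
$$
Then $B_{S_k}(\boldsymbol Y;\boldsymbol z)=\min_uH(u,\boldsymbol z)\ge0$.

Condition on the data. For $|u-\widehat u|\le\eta^8$, Lemmas 1(iii) and 2(i) bound the $L_x$ norm of the gradient of $H$ in $\boldsymbol g$ by $C\sqrt{nv}\,\eta^4$. Apply (7) on an $n^{-6}$-net of this ball, which has at most $e^x$ points. This gives
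$$
\mathrm E_g\Delta\le C\eta^4\sqrt{nvx}+1/n\le\delta_nnv. \tag{21}
$$

Next, $\mathrm E_gH(u,\boldsymbol z)=H(u,0)+\Phi_S(\boldsymbol y(u);v')$, and both terms are nonnegative. On $\mathcal U$, Step 3 bounds the second term from below. On the rest of the ball, the first term is at least $\mathcal D/2$. By (19), on the whole ball,
$$
\mathrm E_gH(u,\boldsymbol z)\ge nf_{S_k}v'/2-\delta_nnv. \tag{22}
$$

On the boundary of the ball, Lemma 1(iv) at $(S,y(\widehat u))$ gives $H(u,0)\ge cn\eta^{16}$. The covariance term there is negligible because $\widehat u$ is within $C\eta^6$ of its population value. At the centre, $\mathrm E_gH(\widehat u,\boldsymbol z)\le Cnv$.

If $\Delta\le nv/\eta\le n\eta^{19}$, convexity in $u$ therefore places the minimum of $H(\cdot,\boldsymbol z)$ inside the ball. By (22),
$$
B_{S_k}(\boldsymbol Y;\boldsymbol z)\ge nf_{S_k}v'/2-\delta_nnv-\Delta.
$$
If $\Delta>nv/\eta$, this inequality also holds, because its right side is negative. Take $\mathrm E_g$ and use (21). □

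## 5 Conclusions

Under Assumptions X, E and B, the gains in forward quantile regression obey the classical quadratic approximation for up to $n^{1-\nu}/\log p$ adaptive steps. Uniform bounds over all subsets are needed only at a coarse scale. At finer scales, only the most recently selected covariates enter the union bound. As a result, the stopping threshold need not grow with the model size, and rank score selection has the same guarantees as full regression with one fit per step.

The results are asymptotic, and the exponent $c$ in Theorem 1 becomes small as $\nu$ decreases. We have not treated heteroscedastic errors or errors without a normal component. Proposition 1 shows that the screening result does not extend to all well-conditioned bounded designs. Which non-normal designs admit it remains open.

## References

Aravkin, A. Y., Kambadur, A., Lozano, A. C., Luss, R. (2014). Sparse quantile Huber regression for efficient and robust estimation. arXiv:1402.4624.

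Belloni, A., Chernozhukov, V. (2011). ℓ1-penalized quantile regression in high-dimensional sparse models. *The Annals of Statistics, 39*, 82–130.

Butucea, C., Ndaoud, M., Stepanova, N. A., Tsybakov, A. B. (2018). Variable selection with Hamming loss. *The Annals of Statistics, 46*, 1837–1875.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences, 110*, 14557–14562.

Fletcher, A. K., Rangan, S. (2012). Orthogonal matching pursuit: A Brownian motion analysis. *IEEE Transactions on Signal Processing, 60*, 1010–1021.

Gutenbrunner, C., Jurečková, J. (1992). Regression rank scores and regression quantiles. *The Annals of Statistics, 20*, 305–330.

He, X., Shao, Q.-M. (2000). On parameters of increasing dimensions. *Journal of Multivariate Analysis, 73*, 120–135.

Honda, T., Lin, C.-T. (2023). Forward variable selection for ultra-high dimensional quantile regression models. *Annals of the Institute of Statistical Mathematics, 75*, 393–424.

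Ing, C.-K., Lai, T. L. (2011). A stepwise regression method and consistent model selection for high-dimensional sparse linear models. *Statistica Sinica, 21*, 1473–1513.

Koenker, R., Bassett, G. (1982). Tests of linear hypotheses and ℓ1 estimation. *Econometrica, 50*, 1577–1583.

Kong, Y., Li, Y., Zerom, D. (2019). Screening and selection for quantile regression using an alternative measure of variable importance. *Journal of Multivariate Analysis, 173*, 435–455.

Kozbur, D. (2017). Sharp convergence rates for forward regression in high-dimensional sparse linear models. arXiv:1702.01000.

Liu, M., Katsevich, E., Janson, L., Ramdas, A. (2022). Fast and powerful conditional randomization testing via distillation. *Biometrika, 109*, 277–293.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and analysis*, Lecture Notes in Mathematics 1206, 167–241. Berlin: Springer.

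Shen, Y., Li, J., Cai, J.-F., Xia, D. (2023). Computationally efficient and statistically optimal robust high-dimensional linear regression. arXiv:2305.06199.

Sur, P., Chen, Y., Candès, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probability Theory and Related Fields, 175*, 487–558.

Tang, Y., Wang, Y., Wang, H. J., Pan, Q. (2022). Conditional marginal test for high dimensional quantile regression. *Statistica Sinica, 32*, 869–892.

Tropp, J. A., Gilbert, A. C. (2007). Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Transactions on Information Theory, 53*, 4655–4666.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *Journal of the American Statistical Association, 104*, 1512–1524.

Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory, 57*, 6215–6221.
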